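\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp Finite-Time Rates of Non-Bayesian Social Learning in the Indian Buffet Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who compete for resources of unknown quality must act on what they have learned so far, so the speed of learning matters as much as its limit. In the Indian Buffet Game of Jiang, Chen, Gao and Liu, $N$ customers learn about a dish by averaging their Bayesian posteriors, and only those who request the dish receive a signal. The convergence theorem for this game concerns only the forecast of the next signal, assumes a finite state space containing the truth, and gives no rate. In this paper, we bound the errors of both the forecast and the belief at the $n$-th request. The state space, the prior and the adaptive request rule are arbitrary, and the truth need not belong to the model. For independent signals with bounded likelihood ratios, the forecast obeys the usual Bayesian bound for $n/N$ observations, and the belief obeys $N$ times that bound. These bounds hold up to constants on average over requests, and up to logarithmic factors at every single request. We also prove matching lower bounds. In particular, with a uniform prior on a finite state space $\Theta$, the worst-case averaged errors have orders $N\log|\Theta|/n$ and $N^2\log|\Theta|/n$. Finally, at the cost of one more factor $N$, the bound on the belief extends to unbounded likelihood ratios and shared signals.
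\end{abstract}

\section{Introduction}

A user of a shared system usually learns about a resource only by using it. A wireless terminal, for instance, measures the channels on which it transmits, and it stays away from channels that look poor or crowded. Its information therefore depends on its decisions, and these depend on the decisions of others. Jiang, Chen, Gao and Liu \cite{ibg} model this situation by the Indian Buffet Game. In each time slot, $N$ customers choose dishes strategically. Those who request a dish apply Bayes' rule to the signal they receive, and the $N$ resulting beliefs are averaged linearly.

Two goals of learning are distinguished in \cite{ibg}. \emph{Weak convergence} means that the forecast of the next signal becomes correct, and \emph{strong convergence} means that the belief concentrates on the true state. Theorem 5 of \cite{ibg} asserts weak convergence when the state space is finite and the true state has positive prior probability. It tacitly needs the dish to be requested infinitely often, since the belief about an unwanted dish never moves. Strong convergence and the speed of learning are examined there only by simulation.

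Linear averaging has also been studied outside the game. Epstein, Noor and Sandroni \cite{ens} show that an agent who averages prior and posterior eventually forecasts correctly. Weak and strong convergence on networks are established in \cite{jmst,mj}. The closest result on speed is due to Kayaalp, \.Inan, Telatar and Sayed \cite{kits}. They identify the asymptotic exponent at which each wrong state is discarded, give it in closed form when all agents use the same weights, and show that linear averaging is slower than geometric averaging. Asymptotic results for heterogeneous and time-varying rules appear in \cite{orc}. These network results fix a finite model and let time tend to infinity. They do not say how long it takes for the asymptotic regime to begin, which is the main question when the states are numerous or close together.

Rates on general state spaces are known for Bayes' rule \cite{ggv,zhang} and for geometric averaging \cite{nou,wu}. In both cases the belief is the prior times an explicit product of likelihoods. Under linear averaging, each factor also depends on the current forecast. With one signal per slot, the linear rule is the Soft-Bayes algorithm of Orseau, Lattimore and Legg \cite{oll}, who bound its cumulative prediction loss. Such bounds control neither the belief nor the forecast at a given time.

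In this paper, we bound both errors at every time. Let $a_n$ be the expected Kullback--Leibler error of the forecast at the $n$-th request. Let $b_n$ be the expected squared Hellinger distance between the truth and a state drawn from the belief at that request. Let $\rho_n$ be the usual Bayesian bound for $n/N$ observations, defined in (\ref{rho}) through prior mass and entropy. Our contributions are the following.
\begin{enumerate}
\item For independent signals with bounded likelihood ratios, we prove that
\[
a_n\le C\Lambda_n^2\rho_n,\qquad b_n\le C\Lambda_nN\rho_n,\qquad \Lambda_n=\min\{N,\log(3+n/N)\},
\]
for every state space, prior and request rule. The constant depends only on the bound on the likelihood ratios. After averaging over the requests $n+1,\dots,2n$, the factors $\Lambda_n$ disappear.
\item For arbitrary likelihoods, and for signals that may be shared among customers, we prove that $b_n\le400N^2\rho_n$.
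\item We show that the averaged bounds are optimal up to constants, already in the finite setting of \cite{ibg}. In the worst case, strong convergence thus takes $N$ times as many requests as weak convergence.
\end{enumerate}

Several of our tools are borrowed. The cumulative bound in Lemma~\ref{cum} adapts Barron's resolvability argument \cite{barron} and the regret bound of \cite{oll}. Square roots of posterior masses are used as in Walker \cite{walker}, with an entropy term of the kind found in \cite{walker,zhang}. Lemma~\ref{step} rests on an inequality of Csisz\'ar and Tusn\'ady \cite{ct}. Comparing an iteration with its own earlier iterates is an idea from stochastic gradient descent; see Shamir and Zhang \cite{sz}. The additional step here is a pair of estimates, Lemmas~\ref{belief} and~\ref{stable}, by which the belief and the forecast control each other with the correct powers of $N$.

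Section II sets up the model, and Section III bounds the cumulative forecast error. Sections IV and V treat learning with and without bounded likelihood ratios. Section VI gives the lower bounds, and Section VII concludes.

\section{System Model}

\subsection{Problem Formulation}

Beliefs about different dishes are updated separately, so we consider a single dish. Its state $\theta$ ranges over a measurable space $\Theta$. In state $\theta$, a signal has density $f_\theta(s)$ with respect to a $\sigma$-finite measure on a signal space $Q$, and $f_\theta(s)$ is jointly measurable. Integrals written without a measure are over $Q$. The actual signals have density $f^*$, which may differ from every $f_\theta$. The customers start from a common prior $p^{(0)}=\Pi$.

We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2=2-2\int\sqrt{fg}$. Recall that $H^2\le\min\{2,D\}$, and that $H^2$ is jointly convex and subadditive over products. For a probability $q$ on $\Theta$, put
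\[
f_q=\int f_\theta\,q(d\theta),\qquad \Delta(q)=\int H^2(f_\theta,f^*)\,q(d\theta).
\]
The belief after slot $t$ is $p^{(t)}$, and its forecast is $\lambda_t=f_{p^{(t)}}$.

\subsection{Time Slot Structure}

Let $\F_{t-1}$ contain everything known before the signals of slot $t$ are drawn. Slot $t$ proceeds as follows.

\subsubsection{Decision making} An $\F_{t-1}$-measurable set $\mathcal N_t\subseteq\{1,\dots,N\}$ of customers requests the dish. Nothing else is assumed about this set. The equilibrium requests of \cite{ibg} are therefore covered, with or without a budget constraint. Let $k_t=|\mathcal N_t|$ and $K_t=k_1+\dots+k_t$.

\subsubsection{Dish sharing} Each $i\in\mathcal N_t$ receives a signal $s_i^{(t)}$ whose conditional density given $\F_{t-1}$ is $f^*$. We call the signals \emph{independent} if they are conditionally independent given $\F_{t-1}$. We call them \emph{grouped} if $\mathcal N_t$ has an $\F_{t-1}$-measurable partition such that each group shares one signal and the signals of different groups are conditionally independent. The description in \cite{ibg} can be read as giving the requesters either separate signals or one common signal. Grouped signals include both readings.

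\subsubsection{Social learning} Requesters apply Bayes' rule, the other customers keep the old belief, and all $N$ beliefs are averaged. This is the rule of \cite{ibg}, and it reads
\begin{equation}\label{rule}
p^{(t)}(d\theta)=W_t(\theta)\,p^{(t-1)}(d\theta),\qquad
W_t(\theta)=1+\frac1N\sum_{i\in\mathcal N_t}\bigg(\frac{f_\theta(s_i^{(t)})}{\lambda_{t-1}(s_i^{(t)})}-1\bigg).
\end{equation}
A ratio whose denominator is zero or infinite is read as $1$.

\subsection{Learning Errors and Model Complexity}

Put $D_t=D(f^*\|\lambda_t)$ and $\Delta_t=\Delta(p^{(t)})$. Weak convergence follows from $D_t\to0$. If $\Theta$ is finite and exactly one state has density $f^*$, strong convergence is equivalent to $\Delta_t\to0$.

Since nothing is learned without requests, we measure time in requests. Number them chronologically, and let $\tau_n=\min\{t\ge0:K_{t+1}\ge n\}$. This is a stopping time, and $p^{(\tau_n)}$ is the belief on which the $n$-th request is based.

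\begin{definition}
The \emph{forecast error} and the \emph{belief error} at request $n$ are
\[
a_n=\E[D_{\tau_n};\tau_n<\infty],\qquad b_n=\E[\Delta_{\tau_n};\tau_n<\infty].
\]
Their averages are $\bar a_n=\frac1n\sum_{j=n+1}^{2n}a_j$ and $\bar b_n=\frac1n\sum_{j=n+1}^{2n}b_j$.
\end{definition}

\begin{definition}
Fix $\varepsilon\ge0$ and a countable measurable partition $\{A_m\}$ of $\Theta$ such that $H(f_\theta,f_{\theta'})\le\varepsilon$ within each cell. Let
\[
J=-\log\Pi\{\theta:D(f^*\|f_\theta)\le\varepsilon^2\},\qquad \mathcal E=\log\sum_m\sqrt{\Pi(A_m)}\ \ge0 .
\]
The \emph{complexity} at request $n$ is
\begin{equation}\label{rho}
\rho_n=\varepsilon^2+\frac Nn(1+J+\mathcal E).
\end{equation}
\end{definition}

We assume that $J$ and $\mathcal E$ are finite whenever they appear. The customers do not use $\varepsilon$ or the partition, so every bound below can be minimized over them.

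In the proofs, we delete the slots without requests. If the requests stop, we append fictitious slots in which one customer receives a fresh independent signal. Whether a slot is idle is known before its signals are drawn, so the new process satisfies the same assumptions. The errors $a_n,b_n$ can only increase, and they are unchanged if the requests never stop. We may therefore assume that $k_t\ge1$ for all $t$. Then $\tau_n<n$, and
\begin{equation}\label{clock}
n-N\le K_{\tau_n}<n\le K_{\tau_n+1}<n+N,\qquad \sum_{t\le T}k_tD_{t-1}=\sum_{j\le K_T}D_{\tau_j}.
\end{equation}

\section{Cumulative Forecast Error}

We begin with a bound that allows arbitrary dependence among the signals of a slot.

\begin{lemma}\label{cum}
For every $n$, we have $\sum_{j\le n}a_j\le(n+N)\varepsilon^2+NJ$. In particular, $\sum_{j\le n}a_j\le2n\rho_n$ for $n\ge N$.
\end{lemma}
\begin{IEEEproof}
Let $G=\{\theta:D(f^*\|f_\theta)\le\varepsilon^2\}$ and $q=\Pi(\cdot|G)$. By Fubini's theorem, almost surely $q$-almost every $f_\theta$ is positive at all observed signals. By induction on $t$, it follows that $0<\lambda_{t-1}(s_i^{(t)})<\infty$ and that $W_t>0$ holds $q$-almost everywhere.

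The factor $W_t$ is the average of $k_t$ ratios and $N-k_t$ ones. With $T=\tau_n+1$, two applications of Jensen's inequality give
\[
0\ge\log p^{(T)}(G)\ge-J+\frac1N\sum_{t\le T}\sum_{i\in\mathcal N_t}\bigg(\log\frac{f^*}{\lambda_{t-1}}(s_i^{(t)})-\int\log\frac{f^*}{f_\theta}(s_i^{(t)})\,q(d\theta)\bigg).
\]
The event $\{t\le T,\ i\in\mathcal N_t\}$ belongs to $\F_{t-1}$. Given $\F_{t-1}$, the first term in parentheses has mean $D_{t-1}$, the integral has mean at most $\varepsilon^2$, and the negative part of each has mean at most $1$. Taking expectations yields $\E\sum_{t\le T}k_tD_{t-1}\le NJ+\varepsilon^2\E K_T$. The lemma now follows from (\ref{clock}).
\end{IEEEproof}

If the true state has positive prior probability, we may take $\varepsilon=0$ and obtain $\sum_ja_j<\infty$. Hence $D_t\to0$ almost surely on the event that the requests never stop. This recovers Theorem 5 of \cite{ibg}.

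\section{Learning with Bounded Likelihood Ratios}

Throughout this section the signals are independent and, for some $\kappa\ge1$,
\begin{equation}\label{bdd}
\kappa^{-1}f^*\le f_\theta\le\kappa f^*\qquad\text{for all }\theta\in\Theta.
\end{equation}
We discard the signals with $f^*(s)=0$. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

Put $\|g\|^2=\int g^2/f^*$ and $v_t=\|\lambda_t-f^*\|$. Every mixture $f_q$ satisfies the bounds in (\ref{bdd}), so $\kappa^{-2}\le W_t\le\kappa^2$. For densities $f,g$ satisfying these bounds,
\begin{equation}\label{equiv}
\frac{\|f-g\|^2}{4\kappa}\le H^2(f,g)\le D(f\|g)\le\int\frac{(f-g)^2}{g}\le\kappa\|f-g\|^2 .
\end{equation}
In particular, $cv_t^2\le D_t\le Cv_t^2\le C\Delta_t$, where the last step uses convexity.

\subsection{From the Forecast to the Belief}

A correct forecast can be produced by a mixture of wrong states. Each request changes the mass of such a state by a drift of order $1/N$, whereas the second-order effect that eliminates it has order $1/N^2$. Bounding the drift separately for each state would lose a factor $N$. We use instead that the drift is linear in $f_\theta$, so that its average under the final belief involves only forecasts.

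\begin{lemma}\label{belief}
For $n\ge2N$, we have $b_n\le CN\big(\rho_n+\sqrt{\rho_na_n}\big)$.
\end{lemma}
\begin{IEEEproof}
We ignore cells of prior mass zero. Let $\lambda_t^m$ be the forecast of $p^{(t)}(\cdot|A_m)$. By (\ref{rule}),
\[
W_t^m:=\frac{p^{(t)}(A_m)}{p^{(t-1)}(A_m)}=1+\frac1N\sum_{i\in\mathcal N_t}\xi(s_i^{(t)}),\qquad \xi=\frac{\lambda_{t-1}^m}{\lambda_{t-1}}-1 .
\]
Since $\lambda^m_{t-1}-\lambda_{t-1}$ integrates to zero, the drift is
\begin{equation}\label{drift}
g_t^m:=\E[W_t^m-1\,|\,\F_{t-1}]=\frac{k_t}N\int\frac{(\lambda_{t-1}^m-\lambda_{t-1})(f^*-\lambda_{t-1})}{\lambda_{t-1}} .
\end{equation}
In the conditional second moment of $\sum_i\xi(s_i^{(t)})$, every cross term equals $(\int\xi f^*)^2\ge0$. Hence
\[
\E[(W_t^m-1)^2\,|\,\F_{t-1}]\ge\frac{k_t}{\kappa^2N^2}\|\lambda_{t-1}^m-\lambda_{t-1}\|^2 .
\]
For $0\le w\le\kappa^2$ we have $\sqrt w=1+\frac12(w-1)-\frac12(\sqrt w-1)^2\le1+\frac12(w-1)-(w-1)^2/(8\kappa^2)$. With $c_0=1/(8\kappa^4)$, this gives
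\[
\E\big[\sqrt{W_t^m}\,\big|\,\F_{t-1}\big]\le\exp\Big(\frac{g_t^m}2-\frac{c_0k_t}{N^2}\|\lambda_{t-1}^m-\lambda_{t-1}\|^2\Big).
\]

Write $\tau=\tau_n$ and define
\[
\pi_m=p^{(\tau)}(A_m),\qquad U_m=\sum_{t\le\tau}k_t\|\lambda_{t-1}^m-\lambda_{t-1}\|^2,\qquad Y_m=\frac{c_0U_m}{N^2}-\frac12\sum_{t\le\tau}g_t^m .
\]
Optional stopping gives $\E[\sqrt{\pi_m}\,e^{Y_m}]\le\sqrt{\Pi(A_m)}$. Moreover,
\begin{equation}\label{jensen}
\sum_m\sqrt{\pi_m}\,e^{Y_m}\ge\sum_m\pi_me^{Y_m}\ge\exp\Big(\sum_m\pi_mY_m\Big).
\end{equation}
By Jensen's inequality, $\E\sum_m\pi_mY_m\le\mathcal E$, that is,
\begin{equation}\label{core}
\frac{c_0}{N^2}\,\E\sum_m\pi_mU_m\le\mathcal E+\frac12\,\E\sum_{t\le\tau}\sum_m\pi_mg_t^m .
\end{equation}

We now estimate both sides. Let $S=\sum_{t\le\tau}k_tv_{t-1}^2$, so that $\E S\le Cn\rho_n$ by Lemma~\ref{cum}. By (\ref{equiv}) and convexity of the norm, any two mixtures over one cell are within $C\varepsilon$ of each other in $\|\cdot\|$. Therefore $\sum_m\pi_m\lambda_{t-1}^m$ is within $C\varepsilon$ of $\sum_m\pi_m\lambda_\tau^m=\lambda_\tau$. From (\ref{drift}) and the Cauchy--Schwarz inequality,
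\[
\sum_{t\le\tau}\sum_m\pi_mg_t^m\le\frac CN\sum_{t\le\tau}k_t(\varepsilon+v_\tau+v_{t-1})v_{t-1}\le\frac CN\big(n\varepsilon^2+S+v_\tau\sqrt{nS}\big).
\]
The expectation of the right side is at most $C(n/N)(\rho_n+\sqrt{\rho_na_n})$. Since $\mathcal E\le n\rho_n/N$, inequality (\ref{core}) becomes
\begin{equation}\label{U}
\E\sum_m\pi_mU_m\le CNn\big(\rho_n+\sqrt{\rho_na_n}\big).
\end{equation}
On the other hand, for $\theta\in A_m$ and every $t$,
\[
H^2(f_\theta,f^*)\le C\big(\varepsilon^2+\|\lambda_{t-1}^m-\lambda_{t-1}\|^2+v_{t-1}^2\big).
\]
Multiplying by $k_t$, summing over $t\le\tau$ and integrating against $p^{(\tau)}$, we get $K_\tau\Delta_\tau\le C(n\varepsilon^2+\sum_m\pi_mU_m+S)$. As $K_\tau\ge n/2$, the lemma follows from (\ref{U}).
\end{IEEEproof}

\subsection{From the Belief to the Forecast}

Lemma~\ref{cum} shows that the forecast is good at most requests. To reach every request, we show that a good forecast can deteriorate, on average, only by about $1/N$ times the belief error.

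For a probability $q$ on $\Theta$, define its expected Bayesian update $q'$ by
\[
q'(d\theta)=\eta(\theta)\,q(d\theta),\qquad\eta(\theta)=\int\frac{f_\theta f^*}{f_q}\le\kappa .
\]
The posterior kernel of $q$ maps $f^*$ to $q'$ and $f_q$ to $q$. The data processing inequality therefore gives
\begin{equation}\label{dp}
D(q'\|q)\le D(f^*\|f_q).
\end{equation}

\begin{lemma}\label{step}
There is a constant $C_1$, depending only on $\kappa$, such that every $\F_{t-1}$-measurable probability $q$ on $\Theta$ satisfies
\[
\E\Big[\int\log W_t\,dq'\,\Big|\,\F_{t-1}\Big]\ge\frac{k_t}N\big(D_{t-1}-D(f^*\|f_q)\big)-\frac{C_1k_t}{N^2}\big(\Delta(q)+D_{t-1}\big).
\]
\end{lemma}
\begin{IEEEproof}
All moments in this proof are conditional on $\F_{t-1}$, and $\lambda=\lambda_{t-1}$. Since $W_t\ge\kappa^{-2}$, Taylor's formula gives $\E\log W_t\ge\log\E W_t-\frac12\kappa^4\Var W_t$. Independence bounds the variance by $\kappa^2k_tN^{-2}\|f_\theta-\lambda\|^2$. Using also the concavity of the logarithm, we obtain
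\begin{equation}\label{taylor}
\E\log W_t(\theta)\ge\frac{k_t}N\log\int\frac{f_\theta f^*}{\lambda}-\frac{Ck_t}{N^2}\|f_\theta-\lambda\|^2 .
\end{equation}
The function $\omega_\theta=f_\theta f^*/(\eta(\theta)f_q)$ is a density on $Q$, and $\int\omega_\theta\,q'(d\theta)=f^*$. By Jensen's inequality,
\[
\log\int\frac{f_\theta f^*}{\lambda}\ge\log\eta(\theta)+\int\omega_\theta\log\frac{f_q}{\lambda}.
\]
The $q'$-integral of the right side is $D(q'\|q)+D_{t-1}-D(f^*\|f_q)$, and its first term is nonnegative. Finally, $\eta\le\kappa$ and (\ref{equiv}) give $\int\|f_\theta-\lambda\|^2dq'\le C(\Delta(q)+D_{t-1})$. Integrating (\ref{taylor}) against $q'$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{stable}
Suppose that $N\ge2C_1$. Let $1\le j\le n$ and $\ell=n-j+1$.
\begin{enumerate}
\item If $\ell\ge N$, then $\sum_{i=j}^n(a_i-a_j)\le3Na_j+C\ell b_j/N$.
\item If $\ell\le N$, then $a_n\le C(a_j+b_j/N)$.
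\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\sigma=\tau_j$.

\emph{Case 1: $\ell\ge N$.} Let $q=p^{(\sigma)}$ and $T=\tau_n+1$. By (\ref{dp}),
\[
\sum_{\sigma<t\le T}\int\log W_t\,dq'=D(q'\|q)-D(q'\|p^{(T)})\le D_\sigma .
\]
Take expectations and apply Lemma~\ref{step}. With $X=\sum_{\sigma<t\le T}k_t(D_{t-1}-D_\sigma)$, the result is
\[
\Big(1-\frac{C_1}N\Big)\E X\le Na_j+\frac{C_1}N\,\E\big[(K_T-K_\sigma)(\Delta_\sigma+D_\sigma)\big].
\]
We have $K_T-K_\sigma\le\ell+2N\le3\ell$ and $D_\sigma\le C\Delta_\sigma$, so $\E X\le2Na_j+C\ell b_j/N$.

Now $X$ is the sum of $D_{\tau_i}-D_\sigma$ over the requests $K_\sigma<i\le K_T$. Those with $i<j$ have $\tau_i=\sigma$ and contribute zero. Fewer than $N$ have $i>n$, and each of these contributes at least $-D_\sigma$. Thus $\sum_{i=j}^n(a_i-a_j)\le\E X+Na_j$, as required.

\emph{Case 2: $\ell\le N$.} The slots $\sigma<t\le\tau_n$ contain at most $2N$ requests. Since $W_t\le\exp(\kappa^2k_t/N)$, we have $\Delta_{t-1}\le C\Delta_\sigma$ in all of them. By (\ref{rule}),
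\[
\lambda_t-\lambda_{t-1}=\frac1N\sum_{i\in\mathcal N_t}\zeta(s_i^{(t)}),\qquad
\zeta(s)=\int(f_\theta-f^*)\Big(\frac{f_\theta(s)}{\lambda_{t-1}(s)}-1\Big)p^{(t-1)}(d\theta).
\]
Here $\zeta(s)$ is a function on $Q$ with $\|\zeta(s)\|^2\le C\Delta_{t-1}$. Its mean under $s\sim f^*$ has norm at most $Cv_{t-1}$, because $\|f_\theta-f^*\|\le\kappa$ and $|\int f_\theta(f^*-\lambda_{t-1})/\lambda_{t-1}|\le\kappa^2v_{t-1}$. Splitting the second moment into squared mean and variance, and using independence, we find
\[
\E[v_t^2\,|\,\F_{t-1}]\le(1+Ck_t/N)^2v_{t-1}^2+Ck_t\Delta_\sigma/N^2 .
\]
Hence, for a suitable $C$, the process $e^{-C(K_t-K_\sigma)/N}(v_t^2+\Delta_\sigma/N)$ is a supermartingale between $\sigma$ and $\tau_n$. Optional stopping gives $\E v_{\tau_n}^2\le e^{2C}\E[v_\sigma^2+\Delta_\sigma/N]$, and (\ref{equiv}) finishes the proof.
\end{IEEEproof}

\subsection{Rates of Weak and Strong Convergence}

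Combining the two directions gives our main result.

\begin{theorem}\label{main}
Suppose that the signals are independent and that (\ref{bdd}) holds. There is a constant $C$, depending only on $\kappa$, such that for every $N$, every state space, prior and request rule, and every $n\ge1$,
\begin{equation}\label{avg}
\bar a_n\le C\rho_n,\qquad\bar b_n\le CN\rho_n .
\end{equation}
Moreover, with $\Lambda_n=\min\{N,\log(3+n/N)\}$,
\begin{equation}\label{last}
a_n\le C\Lambda_n^2\rho_n,\qquad b_n\le C\Lambda_nN\rho_n .
\end{equation}
\end{theorem}
\begin{IEEEproof}
All errors are at most $\max\{2,\log\kappa\}$, and $\rho_n\ge1/8$ when $n<8N$. We may thus assume $n\ge8N$.

Lemma~\ref{cum} gives $\bar a_n\le4\rho_n$. Since $\rho_j$ decreases in $j$, Lemma~\ref{belief} and concavity give $\bar b_n\le CN(\rho_n+\sqrt{\rho_n\bar a_n})$. This proves (\ref{avg}).

By Lemma~\ref{belief}, the second bound in (\ref{last}) follows from the first. The same lemma gives $a_n\le Cb_n\le CN(\rho_n+\sqrt{\rho_na_n})$, and hence $a_n\le CN^2\rho_n$. This settles the cases $\Lambda_n=N$ and $N<2C_1$. It remains to prove $a_n\le C\rho_n\log^2(3+n/N)$ when $N\ge2C_1$.

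For $n/2\le j\le n$ we have $\rho_j\le2\rho_n$, so Lemma~\ref{belief} gives
\begin{equation}\label{feed}
b_j/N\le C\big(\rho_n+\sqrt{\rho_na_j}\big).
\end{equation}
Let $\ell_u=2^uN$, and let $r$ be the largest integer with $\ell_r\le n/2$. For $0\le u\le r$, define
\[
\alpha_u=\min\{a_i:\ n-\ell_u<i\le n\}.
\]
Since $\ell_r>n/4$, Lemma~\ref{cum} gives $\alpha_r\le8\rho_n$.

Let $1\le u\le r$, and let $j$ attain the minimum $\alpha_u$. If $j>n-\ell_{u-1}$, then $\alpha_{u-1}=\alpha_u$. Otherwise $N\le\ell_{u-1}<n-j+1\le\ell_u$. In that case all terms of $\sum_{i=j}^n(a_i-a_j)$ are nonnegative, and the last $\ell_{u-1}$ of them are at least $\alpha_{u-1}-\alpha_u$. The first part of Lemma~\ref{stable} then gives
\[
\ell_{u-1}(\alpha_{u-1}-\alpha_u)\le3N\alpha_u+C\ell_ub_j/N .
\]
Put $x_u=\sqrt{\alpha_u/\rho_n}$. In both cases, (\ref{feed}) implies
\[
x_{u-1}^2\le(1+6\cdot2^{-u})x_u^2+C(1+x_u)\le(1+6\cdot2^{-u})(x_u+C_2)^2
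\]
for a constant $C_2$ depending only on $\kappa$. Since $\prod_{u\ge1}(1+6\cdot2^{-u})\le e^6$, iteration yields $x_0\le e^3(\sqrt8+C_2r)$.

Finally, apply the second part of Lemma~\ref{stable} and (\ref{feed}) at an index attaining $\alpha_0$. This gives $a_n\le C\rho_n(1+x_0^2)\le C\rho_n(1+r)^2$. As $r\le\log_2(n/N)$, the theorem follows.
\end{IEEEproof}

\begin{corollary}\label{cor}
Suppose that the signals are independent.
\begin{enumerate}
\item Let $\Theta$ be finite with $|\Theta|\ge2$, let the prior be uniform, let $f^*$ belong to the model, and assume (\ref{bdd}). Then (\ref{avg}) and (\ref{last}) hold with $\rho_n$ replaced by $N\log|\Theta|/n$.
\item Let $\mathcal H$ be the set of densities on $[0,1]$ with values in $[1/2,2]$ that lie in a given H\"older ball of smoothness $\beta>0$. There is one prior such that, for all $f^*\in\mathcal H$ and $n\ge N$, (\ref{avg}) and (\ref{last}) hold with $\rho_n$ replaced by $(N/n)^{2\beta/(2\beta+1)}$. The constant depends only on $\mathcal H$.
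\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In both parts we partition $\Theta$ into singletons. For the first part, take $\varepsilon=0$, so that $J\le\log|\Theta|$ and $\mathcal E=\frac12\log|\Theta|$.

For the second part, the entropy bound of \cite{kt} provides $2^{-l}$-nets $S_l\subseteq\mathcal H$ in the supremum norm with $\log|S_l|=O(2^{l/\beta})$, for $l\ge0$. Let $\Theta$ be their disjoint union, and give each point of $S_l$ mass proportional to $4^{-l}|S_l|^{-2}$. Then (\ref{bdd}) holds with $\kappa=4$, and $\mathcal E=O(1)$. By (\ref{equiv}), a suitable $\varepsilon=O(2^{-l})$ gives $J=O(2^{l/\beta})$. Now choose $2^l$ within a factor two of $(n/N)^{\beta/(2\beta+1)}$.
\end{IEEEproof}

For fixed $N$ we have $\Lambda_n\le N$. The second part therefore gives the classical minimax rate $n^{-2\beta/(2\beta+1)}$ of density estimation \cite{yb} at every request, for both the forecast and the belief.

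Decisions in the game depend on the belief only through the forecast. By Pinsker's inequality, the expectation of a utility bounded by $B$ in absolute value is misjudged by at most $B\sqrt{2D_t}$. The smaller of the two errors is thus the one that governs the customers' choices.

\section{Learning without Bounded Likelihood Ratios}

We now drop (\ref{bdd}) and allow grouped signals. The rule (\ref{rule}) can be viewed as Bayes' rule in a model where at most one signal comes from $f_\theta$ and the others come from the current forecast. For one signal per slot, this interpretation appears in \cite{oll}. We first estimate how visible the one exceptional signal is.

Given densities $\varphi,g$ and weights $w_1,\dots,w_h\ge0$ with sum at most $1$, define a density on $Q^h$ by
\[
\Phi_{\varphi,g}(s_1,\dots,s_h)=\Big(1-\sum_lw_l\Big)\prod_l\varphi(s_l)+\sum_lw_l\,g(s_l)\prod_{l'\ne l}\varphi(s_{l'}).
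\]
Let $\Phi^*=\prod_lf^*(s_l)$.

\begin{lemma}\label{planted}
For every density $g$, we have $H^2(\Phi_{f^*,g},\Phi^*)\ge\frac18H^2(g,f^*)\sum_lw_l^2$.
\end{lemma}
\begin{IEEEproof}
Let the $s_l$ be independent with density $f^*$, and put $x_l=g(s_l)/f^*(s_l)$, so that $\E x_l\le1$. Define
\[
F=\Big(1+\sum_lw_l(x_l-1)\Big)^{1/2},\qquad\psi_l(x)=\sqrt{1-w_l+w_lx}.
\]
We can write $F^2=Z_l+w_lx_l$, where $Z_l\ge0$ is independent of $x_l$ and $\E Z_l\le1-w_l$. Let $\phi_l(x)=\E\sqrt{Z_l+w_lx}$.

For $x\ge x'\ge0$, the function $z\mapsto\sqrt{z+w_lx}-\sqrt{z+w_lx'}$ is convex and nonincreasing. Jensen's inequality gives $\phi_l(x)-\phi_l(x')\ge\psi_l(x)-\psi_l(x')\ge0$, and hence $\Var\phi_l(x_l)\ge\Var\psi_l(x_l)$. The variables $\phi_l(x_l)-\E F$ are projections of $F-\E F$ onto mutually orthogonal subspaces. Therefore $\Var F\ge\sum_l\Var\psi_l(x_l)$.

Adding the identity $1-\E F^2=\sum_l(1-\E\psi_l(x_l)^2)$, we obtain
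\[
H^2(\Phi_{f^*,g},\Phi^*)=2(1-\E F)\ge1-(\E F)^2\ge\sum_l\big(1-(\E\psi_l(x_l))^2\big)\ge\sum_l\big(1-\E\psi_l(x_l)\big).
\]
The $l$-th term equals $\frac12H^2(g_l,f^*)$, where $g_l=(1-w_l)f^*+w_lg$. Wherever $g\ne f^*$ and $w_l>0$,
\[
\big|\sqrt{g_l}-\sqrt{f^*}\big|=\frac{w_l|g-f^*|}{\sqrt{g_l}+\sqrt{f^*}}\ge\frac{w_l}2\big|\sqrt g-\sqrt{f^*}\big| .
\]
Squaring and integrating proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{unb}
For grouped signals and arbitrary likelihoods, $b_n\le400N^2\rho_n$ for every $n\ge1$.
\end{theorem}
\begin{IEEEproof}
Since $b_n\le2$, we may assume $n\ge2N$. Choose $\theta_m$ in each nonempty cell $A_m$, and put $\delta_m=\max\{H(f_{\theta_m},f^*)-\varepsilon,0\}$. By convexity of $H^2$, every mixture over $A_m$ is at distance at least $\delta_m$ from $f^*$. Also, $H(f_\theta,f^*)\le\delta_m+2\varepsilon$ on $A_m$.

In slot $t$, let $s_1,\dots,s_h$ be the signals of the groups, and let $w_l$ be the size of group $l$ divided by $N$. Then $h\le k_t$ and $\sum_lw_l^2\ge k_t/N^2$. Define $L_0=1$ and $L_t=L_{t-1}\prod_l\lambda_{t-1}(s_l)/f^*(s_l)$. The proof of Lemma~\ref{cum} shows that $L_t>0$ almost surely.

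Suppose that $p^{(t-1)}(A_m)>0$, and let $g$ be the forecast of $p^{(t-1)}(\cdot|A_m)$. By (\ref{rule}),
\begin{equation}\label{ratio}
\frac{p^{(t)}(A_m)L_t}{p^{(t-1)}(A_m)L_{t-1}}=\frac{\Phi_{\lambda_{t-1},g}}{\Phi^*}(s_1,\dots,s_h).
\end{equation}
Convexity and subadditivity give $H^2(\Phi_{\lambda_{t-1},g},\Phi_{f^*,g})\le k_tD_{t-1}$. By the triangle inequality and Lemma~\ref{planted},
\[
H^2(\Phi_{\lambda_{t-1},g},\Phi^*)\ge\tfrac12H^2(\Phi_{f^*,g},\Phi^*)-k_tD_{t-1}\ge\frac{k_t\delta_m^2}{16N^2}-k_tD_{t-1}.
\]
The square root of (\ref{ratio}) has conditional mean $1-\frac12H^2(\Phi_{\lambda_{t-1},g},\Phi^*)$, and a cell of mass zero keeps mass zero. Hence, with $V_t=\sum_{u\le t}k_uD_{u-1}$, the process
\[
\sqrt{p^{(t)}(A_m)}\,\exp\Big(\frac{K_t\delta_m^2}{32N^2}+\frac12\log L_t-\frac12V_t\Big)
\]
is a nonnegative supermartingale.

Stop at $\tau=\tau_n$, where $K_\tau\ge n/2$, and sum over $m$ as in (\ref{jensen}). Since $0\le\E[-\log L_\tau]\le\E V_\tau\le2n\rho_n$ by Lemma~\ref{cum}, we get
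\[
\frac n{64N^2}\,\E\sum_mp^{(\tau)}(A_m)\delta_m^2\le\mathcal E+\E V_\tau\le3n\rho_n .
\]
Therefore $b_n\le2\cdot192N^2\rho_n+8\varepsilon^2\le400N^2\rho_n$.
\end{IEEEproof}

Suppose that $\Theta$ is finite, that only $\theta^*$ has density $f^*$, and that $\Pi(\theta^*)>0$. Then $b_n\to0$, and $p^{(t)}(\theta^*)$ is a bounded submartingale \cite[proof of Lemma 2]{ibg}. It follows that $p^{(t)}(\theta^*)\to1$ almost surely on the event that the requests never stop. For grouped signals, this proves the strong convergence observed in the simulations of \cite{ibg}.

Some restriction on dependence is necessary. Let the signals be $\pm1$, let the prior be uniform on the means $-\frac12,0,\frac12$, and let the true mean be $0$. If $N=2$ and both customers always request the dish and see opposite signals, then $W_t\equiv1$ and the belief never moves.

\section{Optimality of the Rates}

In this section, the signals are independent, the dish is almost surely requested infinitely often, and all models satisfy (\ref{bdd}) with $\kappa=3$. The constants are therefore absolute. The lower bounds for the belief exploit mixtures of wrong states that reproduce $f^*$. The next lemma shows that such a mixture makes the forecast very accurate.

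\begin{lemma}\label{mix}
Let $\Theta$ be finite, let $\Pi$ have full support, and let $N\ge2C_1$. If $f_q=f^*$, then for $n\ge N$,
\[
\sum_{j\le n}a_j\le2ND(q\|\Pi)+Cn\Delta(q)/N .
\]
\end{lemma}
\begin{IEEEproof}
Here $q'=q$. With $T=\tau_n+1$, we have $\sum_{t\le T}\int\log W_t\,dq\le D(q\|\Pi)$. Lemma~\ref{step} gives
\[
(1-C_1/N)\,\E\sum_{t\le T}k_tD_{t-1}\le ND(q\|\Pi)+C_1(n+N)\Delta(q)/N,
\]
and the claim follows from (\ref{clock}).
\end{IEEEproof}

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $N_0$ such that the following hold for all $N\ge N_0$ and all integers $d\ge1$. In each case the prior is uniform, and the model does not depend on the request rule.
\begin{enumerate}
\item For $n\ge Nd$, some model with $3^d$ states, containing the truth, has $\bar a_n\ge cNd/n$.
\item For $n\ge N^2d$, some model with $3^d$ states, containing the truth, has $\bar b_n\ge cN^2d/n$.
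\item For $0<\varepsilon\le1/N$, some two-state model with $J\le\log2$ has $\liminf_n\bar b_n\ge cN\varepsilon^2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first two parts, let $\Theta=\{-1,0,1\}^d$ and $Q=\{1,\dots,d\}\times\{-1,1\}$, and put
\[
f_\theta(l,z)=\frac{1+\delta\theta_lz}{2d},\qquad0<\delta\le\tfrac12 .
\]
In part 1, the true state is $(1,\dots,1)$ and $\delta^2=\gamma Nd/n$. In part 2, it is $(0,\dots,0)$ and $\delta^2=\gamma N^2d/n$. The absolute constant $\gamma\le1/4$ is chosen below.

We first show that the belief stays close to the prior. Let $n<j\le2n$ and $\tau=\tau_j$, and define
\[
g_t(\theta)=\E[W_t(\theta)-1\,|\,\F_{t-1}],\qquad M(\theta)=\sum_{t\le\tau}\big(W_t(\theta)-1-g_t(\theta)\big).
\]
From $\log w\le w-1$,
\begin{equation}\label{info}
D(p^{(\tau)}\|\Pi)\le\max_\theta M(\theta)+\sum_{t\le\tau}\int g_t\,dp^{(\tau)} .
\end{equation}
Since $|f_\theta/\lambda_{t-1}-1|\le4\delta$, each of the at most $2n$ requests adds to $M(\theta)$ a conditionally centered term lying in an interval of length $8\delta/N$. Hoeffding's lemma gives $\E e^{uM(\theta)}\le\exp(16u^2n\delta^2/N^2)$ for $u>0$. Summing over the $3^d$ states and optimizing $u$, we get $\E\max_\theta M(\theta)\le C\delta\sqrt{nd}/N$. As in (\ref{drift}),
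\[
\int g_t\,dp^{(\tau)}=\frac{k_t}N\int\frac{(\lambda_\tau-\lambda_{t-1})(f^*-\lambda_{t-1})}{\lambda_{t-1}}\le\frac{Ck_t}N(D_\tau+D_{t-1}).
\]
Averaging (\ref{info}) over $j$ therefore gives
\[
I:=\frac1n\sum_{j=n+1}^{2n}\E D(p^{(\tau_j)}\|\Pi)\le\frac{C\delta\sqrt{nd}}N+\frac CN\sum_{j\le2n}a_j .
\]
In part 1, we use $a_j\le C\delta^2$, which follows from (\ref{equiv}). In part 2, we have $f_\Pi=f^*$, so Lemma~\ref{mix} with $q=\Pi$ gives $\sum_{j\le2n}a_j\le Cn\delta^2/N$. In both parts $I\le C(\sqrt\gamma+\gamma)d$, and we choose $\gamma$ so that $I\le d/18$.

Because $\Pi$ is a product measure, the divergences of the $d$ marginals of a belief $p$ from the uniform law sum to at most $D(p\|\Pi)$. Consider the total variation distance between the $l$-th marginal of $p^{(\tau_j)}$ and the uniform law on $\{-1,0,1\}$. By Pinsker's and Jensen's inequalities, its average over $j$, $l$ and the sample paths is at most $\sqrt{I/(2d)}\le1/6$.

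In part 1, the average of $\bar\theta_l=\int\theta_l\,dp^{(\tau_j)}$ is thus at most $1/3$. By (\ref{equiv}), $D_{\tau_j}\ge c\delta^2d^{-1}\sum_l(1-\bar\theta_l)^2$, so $\bar a_n\ge c\delta^2$. In part 2, the average of $p^{(\tau_j)}\{\theta_l\ne0\}$ is at least $1/2$. Since $H^2(f_\theta,f^*)\ge c\delta^2d^{-1}\sum_l\theta_l^2$, we get $\bar b_n\ge c\delta^2$. This proves the first two parts.

For part 3, let $Q=\{-1,1\}$, let $f^*$ be uniform, and put
\[
f_1(z)=\frac{1+\varepsilon z}2,\qquad f_2(z)=\frac{1-\delta z}2,\qquad\delta=\gamma'N\varepsilon .
\]
Here $\gamma'\le1/2$ is a small absolute constant and $N_0\ge\max\{2C_1,1/\gamma'\}$, so that $\varepsilon\le\delta\le1/2$. We have $D(f^*\|f_1)=-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$, and hence $J\le\log2$.

The probability $q=(\delta,\varepsilon)/(\varepsilon+\delta)$ satisfies $f_q=f^*$ and $\Delta(q)\le C\varepsilon\delta$. By Lemma~\ref{mix}, $\limsup_n\bar a_n\le C\gamma'\varepsilon^2$, and we choose $\gamma'$ so that this is at most $\varepsilon^2/8$. The mean of the forecast is $y_t=\varepsilon-(\varepsilon+\delta)p^{(t)}(2)$, and $y_t^2\le2D_t$. The average of $\E|y_{\tau_j}|$ over $n<j\le2n$ therefore has upper limit at most $\varepsilon/2$. Consequently, the average of $\E p^{(\tau_j)}(2)$ has lower limit at least $\varepsilon/(4\delta)$. Since $H^2(f_2,f^*)\ge c\delta^2$, we conclude that $\liminf_n\bar b_n\ge c\varepsilon\delta=c\gamma'N\varepsilon^2$.
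\end{IEEEproof}

Parts 1 and 2 match the first part of Corollary~\ref{cor}. Part 3 shows that the factor $N$ is also needed in front of the approximation term $\varepsilon^2$ of the belief error. The term $\varepsilon^2$ in the forecast error is already needed when there is a single wrong state.

If all customers request the dish for $T$ slots, then $n=NT$, and the worst-case averaged errors have orders $\log|\Theta|/T$ and $N\log|\Theta|/T$. Enlarging the group thus improves the worst-case forecast by at most a constant factor, while it slows the identification of the state in proportion to $N$.

\section{Conclusion}

In this paper, we replaced the asymptotic weak convergence theorem of the Indian Buffet Game by finite-time bounds on both the forecast and the belief. The bounds allow general state spaces, misspecified models and adaptive requests. For independent signals with bounded likelihood ratios, the averaged bounds are optimal up to constants in the number of customers, the number of requests and the size of the state space. Two gaps remain. We do not know whether the factors $\Lambda_n$ at a single request can be removed, or whether the additional factor $N$ in Theorem~\ref{unb} is necessary.

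\end{document}
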